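# Cycles at infinity in the solution sets of strictly quasiconcave vector maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $(P)$ be the problem of maximizing a finite or infinite family of continuous strictly quasiconcave functions over a closed convex set $D\subset R^n$. For finitely many criteria, Hoa, Huy, Phuong and Yen showed that a closed, disconnected efficient solution set $E(P)$ with finitely many components has only unbounded components. We extend this to all homological degrees, with no closedness or finiteness assumption. If $E(P)$ is disconnected, then every homology class of every component comes from the intersection of that component with any sufficiently large sphere. Here homology is Čech homology with compact carriers over a field. The same holds for the weakly efficient solution set of a compact, jointly continuous family of quasiconcave criteria. For $m$ criteria, the reduced homology of both sets vanishes in degrees $k\ge\min\{m,n\}-1$, and this range is sharp. For linear fractional problems on polyhedra, we also prove that each component of a disconnected solution set contains a half-line.

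**Keywords** Strictly quasiconcave vector maximization · Efficient solution set · Unbounded component · Čech homology · Infinitely many criteria · Linear fractional problem

**Mathematics Subject Classification (2020)** 90C29 · 90C26 · 90C32 · 55N05

## 1 Introduction

We study the vector maximization problem

$$(P)\qquad \max\{f(x)=(f_t(x))_{t\in T}: x\in D\},$$

in which $D\subset R^n$ is nonempty, closed and convex, and $T$ is a nonempty index set. A function $\varphi:D\to R$ is *quasiconcave* if $\varphi(z)\ge\min\{\varphi(x),\varphi(x')\}$ for all $x,x'\in D$ and all $z$ in the open segment $(x,x')$. It is *strictly quasiconcave* if, in addition, this inequality is strict whenever $\varphi(x)\ne\varphi(x')$.

The inequalities $f(z)\ge f(x)$ and $f(z)>f(x)$ are read coordinatewise. A point $z$ *dominates* $x$ if $f(z)\ge f(x)$ and $f(z)\ne f(x)$. The *efficient solution set* $E(P)$ consists of the points of $D$ dominated by no point of $D$. The *weakly efficient solution set* $E^w(P)$ consists of those $x\in D$ for which no $z\in D$ satisfies $f(z)>f(x)$. We use two hypotheses.

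- $(H)$ Every $f_t$ is continuous and strictly quasiconcave on $D$.
- $(H^w)$ $T$ is a compact metric space, $(t,x)\mapsto f_t(x)$ is continuous on $T\times D$, and every $f_t$ is quasiconcave on $D$.

By a *solution set* we always mean either $E(P)$ under $(H)$ or $E^w(P)$ under $(H^w)$. For finite $T$, $(H)$ implies $(H^w)$. Infinite families cover, for example, continuous maps that are concave with respect to a nonpolyhedral closed convex ordering cone: take $T$ to be the dual cone.

An important special case is the *linear fractional problem*

$$(P_1)\qquad \max\{(\alpha_1(x)/\beta_1(x),\dots,\alpha_m(x)/\beta_m(x)):x\in D\}.$$

Here $D$ is a convex polyhedron, the functions $\alpha_i,\beta_i$ are affine, and no $\beta_i$ vanishes on $D$. After changing signs, we may assume $\beta_i>0$ on $D$. This problem satisfies $(H)$.

We next fix the topological notation. A *component* is a maximal connected subset. A *convex body* is a compact convex subset of $R^n$ with nonempty interior. We write $\Sigma_\rho=\{x\in R^n:\|x\|=\rho\}$.

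For compact metric spaces and pairs, $H_k$ denotes Čech homology with coefficients in a fixed field $\mathbb F$. On compact polyhedra it is ordinary homology. For an arbitrary $Z\subset R^n$, $H_k(Z)$ is the direct limit of the groups $H_k(K)$ over the compact sets $K\subset Z$. We put $\tilde H_k=H_k$ for $k\ge1$, and $\tilde H_0$ is the kernel of the augmentation $e:H_0\to\mathbb F$. A class *comes from* a subset if it lies in the image of the homomorphism induced by inclusion.

We use the following standard facts for compact metric spaces (Eilenberg and Steenrod 1952, Chaps. IX and X; Begle 1950).

- (F1) The theory is homotopy invariant and exact, and any two compact subsets have an exact Mayer–Vietoris sequence.
- (F2) The homology of the intersection of a downward directed family of compact pairs is the inverse limit of their homologies.
- (F3) $H_k(Z,Z')=0$ for $k>\dim Z$.
- (F4) A continuous surjection with contractible fibres induces isomorphisms in all degrees (Vietoris–Begle).

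The basic connectedness theorem is due to Benoist (1998) for $E(P)$ and to Warburton (1983) for $E^w(P)$.

**Theorem 1.1** *If $T$ is finite and $D$ is bounded, then every solution set is connected.*

For finitely many criteria, contractibility of the frontier $f(E(P))$ or of the solution sets is known under various assumptions; see Peleg (1972), Benoist (2001, 2003), and Huy and Yen (2005). On unbounded domains, however, even $(P_1)$ can have disconnected solution sets (Choo and Atkins 1983). Extending a compactification argument of Phu, Hoa et al. (2007) obtained the next two results.

**Theorem 1.2** *Let $T$ be finite and let $(H)$ hold. If $X\in\{E(P),E^w(P)\}$ is bounded, then $X$ is connected.*

**Theorem 1.3** *Let $T$ be finite and let $(H)$ hold. If $X\in\{E(P),E^w(P)\}$ is closed and disconnected and has finitely many components, then all its components are unbounded.*

They asked whether closedness and finiteness can be dropped. For $(P_1)$ this follows from results on monotone vector variational inequalities (Yen and Yao 2011; Hieu 2018). For the weakly efficient set of finitely many quasiconcave criteria, Hieu et al. (2025) replaced finiteness by conditions on a scalarization mapping. Their result covers criteria for which the defining inequality is strict for all $x\ne x'$, in which case $E(P)=E^w(P)$. Hieu (2026) proved that the weak Pareto set is connected when the data are convex polynomials. These results all concern components, that is, degree zero.

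Our purpose is to prove the corresponding statement in every degree. The main result, Theorem 3.1, says that *if $M$ is a component of a solution set $X$ and $C$ is a convex body meeting $X\setminus M$, then*

$$H_k(M\cap\partial C)\longrightarrow H_k(M\cap C)\quad\text{is onto for every }k\ge0.$$

The case $k=0$ contains Theorem 1.3 without its additional assumptions and allows infinitely many criteria. The cases $k\ge1$ impose restrictions that unboundedness of components does not detect. For instance, a circle with a half-line attached is never a component of a solution set, although the homotopy equivalent half-cylinder can be one.

Section 2 contains the main construction. Section 3 proves the main theorem and examines its sharpness. Section 4 strengthens Theorem 1.3 for $(P_1)$ in another direction, replacing "is unbounded" by "contains a half-line".

## 2 Extension of Theorem 1.2

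In this section we show that the reduced homology of a solution set inside a convex body vanishes once the boundary of the body is added. Replacing $f_t$ by $\frac12+\frac1\pi\arctan f_t$ changes neither the hypotheses nor the solution sets, so we assume here that $0<f_t<1$.

For a convex set $Q\subset D$, let $E(Q)$ be the efficient solution set of the problem restricted to $Q$. The first lemma is the localization used by Hoa et al. (2007, Lemma 2.1).

**Lemma 2.1** *Assume $(H)$, and let $Q=D\cap C'$ for a convex body $C'$. Then $E(P)\cap Q\subset E(Q)$ and $E(Q)\cap\operatorname{int}C'\subset E(P)$.*

*Proof* The first inclusion is clear. If $z\in D$ dominates $x$, then by $(H)$ so does every point of $(x,z)$. When $x\in Q\cap\operatorname{int}C'$, some of these points lie in $Q$. □

Under $(H)$ we can reduce to countably many criteria. By the Lindelöf property, countably many of the open subsets $\{(x,z):f_t(z)<f_t(x)\}$ of $D\times D$ have the same union as all of them. Hence the relation $f(z)\ge f(x)$ is determined by a sequence $f_1,f_2,\dots$ of criteria, with repetitions allowed. This relation determines $E(P)$ and every $E(Q)$.

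Fix such a sequence and a nonempty compact convex set $Q\subset D$. For a sequence $y=(y_j)$ of nonnegative numbers, put

$$L(y)=\{z\in Q:f_j(z)\ge y_j\ \ \forall j\},\qquad O(y)=\{z\in Q:f_j(z)>y_j\ \ \forall j\}.$$

Let $Y_N$ be the set of all such $y$ with $O(y)\ne\emptyset$ and $y_j=0$ for $j>N$. We give $Y_N$ the topology of a subset of $R^N$ and write $Y=\bigcup_NY_N$. For $y\in Y_N$, the constraints with $j>N$ hold automatically.

The set $E(Q)$ need not be closed. The next lemma gets around this by producing enough compact subsets of it. The construction is a damped and infinitely repeated form of the successive maximization in Hoa et al. (2007, Lemma 2.2). It is also close in spirit to the work on contractible frontiers cited above.

**Lemma 2.2** *Assume $(H)$. One can assign to each $y\in Y$ a nonempty compact convex set*

$$\Psi(y)\subset L(y)\cap E(Q)$$

*so that, for every $N$, the graph of $\Psi|_{Y_N}$ is closed in $Y_N\times Q$.*

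*Proof* Let $y\in Y$, $x\in L(y)$ and $z\in O(y)$. Then $f_j>y_j$ on $(x,z)$ for every $j$. This follows from quasiconcavity if $f_j(x)>y_j$, and from strict quasiconcavity if $f_j(x)=y_j$. Thus $O(y)$ is dense in $L(y)$, and

$$g_i(y):=\max_{L(y)}f_i=\sup_{O(y)}f_i>y_i.\tag{2.1}$$

Each $g_i$ is continuous on $Y_N$. It is upper semicontinuous because $Q$ is compact and $L$ has a closed graph. It is lower semicontinuous by (2.1), because a point of $O(y)$ belongs to $L(y')$ for all $y'\in Y_N$ near $y$.

Let $R_i(y)$ be obtained from $y$ by replacing $y_i$ with $\frac12(y_i+g_i(y))$. By (2.1), $R_i(y)\ge y$ and $O(R_i(y))\ne\emptyset$. So $R_i$ maps $Y_N$ continuously into $Y_{\max\{N,i\}}$.

Fix a sequence $i_1,i_2,\dots$ in which every positive integer occurs infinitely often, and define

$$y^0=y,\qquad y^l=R_{i_l}(y^{l-1}),\qquad \Psi(y)=\bigcap_{l\ge0}L(y^l).$$

The sets $L(y^l)$ are nonempty, compact, convex and decreasing, so $\Psi(y)$ is a nonempty compact convex subset of $L(y)$. Each $y^l$ depends continuously on $y\in Y_N$. The graph of $\Psi|_{Y_N}$ is defined by the inequalities $f_j(z)\ge y^l_j$, and is therefore closed.

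It remains to prove efficiency. For fixed $i$, the gap $g_i(y^l)-y^l_i$ is nonincreasing in $l$, and it is at least halved whenever $i_l=i$. It therefore tends to zero. On $\Psi(y)$ we have $y_i^l\le f_i\le g_i(y^l)$ for all $l$, so every $f_i$ is constant on $\Psi(y)$. If $x\in\Psi(y)$, $z\in Q$ and $f(z)\ge f(x)$, then $z\in\Psi(y)$, and hence $f(z)=f(x)$. Thus $x\in E(Q)$. □

**Theorem 2.1** *Let $X$ be a solution set, $C$ a convex body, and $K\subset X\cap C$ a nonempty compact set. There is a compact set $A$ with $K\subset A\subset X\cap C$ such that the homomorphism*

$$\tilde H_k(K)\longrightarrow H_k(A\cup\partial C)$$

*is zero for every $k\ge0$.*

*Proof* Let $r:R^n\to C$ be the metric projection. It fixes $C$ and maps $R^n\setminus C$ into $\partial C$.

*Case 1: $X=E(P)$.* Choose a convex body $C'$ with $C\subset\operatorname{int}C'$, and put $Q=D\cap C'$. Then $K\subset E(Q)$. For $(x,s)\in K\times[0,1]$, define

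$$y_j(x,s)=\max\{f_j(x)-js,\,0\}\qquad(j=1,2,\dots).$$

If $s>1/N$, then $y_j(x,s)=0$ for $j>N$ and $x\in O(y(x,s))$, so $y(x,s)\in Y_N$. Also $y(x,1)=0$. Put

$$\Phi(x,s)=\Psi(y(x,s))\quad(s>0),\qquad \Phi(x,0)=\{z\in Q:f(z)\ge f(x)\}.$$

All these sets are nonempty, compact, convex and contained in $E(Q)$. For $s=0$ the last property holds because $x$ is efficient. Moreover, $x\in\Phi(x,0)$, and $\Phi(x,1)=\Psi(0)$ does not depend on $x$.

We claim that the graph of $\Phi$ is closed. At points with $s>0$ this follows from Lemma 2.2. Suppose that $(x^l,s^l,z^l)\to(x,0,z)$ with $z^l\in\Phi(x^l,s^l)$. For each fixed $j$ we have $f_j(z^l)\ge f_j(x^l)-js^l$. Passing to the limit gives $z\in\Phi(x,0)$, as claimed.

Let $\widehat K$ be the cone obtained from $K\times[0,1]$ by collapsing $K\times\{1\}$ to a point. Let $\Gamma$ be the image of the graph of $\Phi$ in $\widehat K\times Q$. Then $\Gamma$ is compact, and it projects onto $\widehat K$ with the convex fibres $\Phi(x,s)$. Since $\widehat K$ is contractible, (F4) gives $\tilde H_k(\Gamma)=0$ for all $k$.

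Let $\operatorname{pr}:\Gamma\to Q$ be the other projection, and put $A=\operatorname{pr}(\Gamma)\cap C$. This set is compact and contains $K$. By Lemma 2.1 it lies in $X$. The inclusion $K\to A\cup\partial C$ is the map $x\mapsto((x,0),x)\in\Gamma$ followed by $r\circ\operatorname{pr}$. It is therefore zero on reduced homology.

*Case 2: $X=E^w(P)$.* We use an additive form of the max-min scalarization of Warburton (1983). For $(x,s)\in K\times[0,1]$ and $z\in D$, put

$$\varphi(x,s,z)=\min_{t\in T}\,[f_t(z)-(1-s)f_t(x)],\qquad v(x,s)=\sup_{z\in D}\varphi(x,s,z).$$

The function $\varphi$ is bounded and is quasiconcave in $z$. Since

$$|\varphi(x,s,z)-\varphi(x',s',z)|\le\max_{t\in T}|(1-s)f_t(x)-(1-s')f_t(x')|,$$

it is continuous in $(x,s)$, uniformly in $z$. Hence $v$ is continuous. For $\varepsilon>0$, let

$$V_\varepsilon(x,s)=\{z\in D:\varphi(x,s,z)>v(x,s)-\varepsilon\},$$

$$W_\varepsilon=\{z\in D:\min_{t\in T}[f_t(z')-f_t(z)]\le\varepsilon\ \ \forall z'\in D\}.$$

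The sets $W_\varepsilon$ are closed and decrease to $X$ as $\varepsilon\downarrow0$. The sets $V_\varepsilon(x,s)$ are nonempty and convex. They lie in $W_\varepsilon$, because

$$\min_{t\in T}[f_t(z')-f_t(z)]\le\varphi(x,s,z')-\varphi(x,s,z).$$

For fixed $z$, the set $\{(x,s):z\in V_\varepsilon(x,s)\}$ is open. Finitely many such sets cover $K\times[0,1]$. Averaging the corresponding points $z$ with a subordinate partition of unity gives a continuous map $h$ with $h(x,s)\in V_\varepsilon(x,s)$.

Weak efficiency gives $v(x,0)=0=\varphi(x,0,x)$, so $x\in V_\varepsilon(x,0)$. Also, $V_\varepsilon(x,1)$ does not depend on $x$. Thus linear homotopies in $W_\varepsilon$ join $h(\cdot,0)$ to the inclusion of $K$, and $h(\cdot,1)$ to a constant map. Composing with $r$, we see that $K$ is contractible in the compact set $(W_\varepsilon\cap C)\cup\partial C$ for every $\varepsilon>0$. By (F2), the assertion holds with $A=X\cap C$. □

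**Theorem 2.2** *If a solution set $X$ is bounded, then $\tilde H_k(X)=0$ for all $k\ge0$. In particular, $X$ is connected.*

*Proof* Choose a convex body $C$ with $X\subset\operatorname{int}C$. For a nonempty compact $K\subset X$, take $A$ from Theorem 2.1. Since $A\cap\partial C=\emptyset$, the map $H_k(A)\to H_k(A\cup\partial C)$ is injective. So $\tilde H_k(K)\to H_k(A)$ is zero, and $\tilde H_k(X)=0$. If an open and closed subset of $X$ separated two points $p,p'$, then $[p]-[p']$ would be a nonzero element of $\tilde H_0(X)$. □

## 3 Cycles at infinity in the solution sets

We now prove the main theorem. The solution set need not be closed, and it may have uncountably many components.

**Theorem 3.1** *Let $X=E(P)$ under $(H)$, or $X=E^w(P)$ under $(H^w)$. Let $C$ be a convex body and let $k\ge0$.*

1. *Every class in $\tilde H_k(X\cap C)$ comes from $X\cap\partial C$.*
2. *If $M$ is a component of $X$ and $C$ meets $X\setminus M$, then $H_k(M\cap\partial C)\to H_k(M\cap C)$ is onto.*

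*Proof* (1) Represent the class by $\xi\in\tilde H_k(K)$, with $K\subset X\cap C$ compact. We may assume $K\neq\emptyset$. Take $A$ from Theorem 2.1. In the exact sequence

$$H_k(A\cap\partial C)\to H_k(A)\oplus H_k(\partial C)\to H_k(A\cup\partial C),$$

the pair $(\xi,0)$ maps to zero. Hence there is a class $\eta\in H_k(A\cap\partial C)$ such that

$$\eta\mapsto\xi\ \text{ in }H_k(A),\qquad \eta\mapsto0\ \text{ in }H_k(\partial C).\tag{3.1}$$

This proves (1).

(2) Let $\xi\in H_k(K)$, where $K\subset M\cap C$ is nonempty and compact. Choose $p'\in(X\setminus M)\cap C$. Put $\xi'=\xi$ if $k\ge1$, and $\xi'=\xi-e(\xi)[p']$ if $k=0$. Then $\xi'\in\tilde H_k(K\cup\{p'\})$. By (3.1), there is a compact set $A$ with $K\cup\{p'\}\subset A\subset X\cap C$ such that $\xi'$ vanishes in $H_k(A,A\cap\partial C)$.

Let $A_0$ be the union of the components of $A$ that meet $K$. Then $A_0\subset M\cap C$, so $p'\notin A_0$. Let $\mathcal U$ be the family of open and closed subsets of $A$ that contain $K$ and miss $p'$. This family is closed under finite intersections, and each member contains $A_0$.

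In a compact metric space, points of different components can be separated by an open and closed set. So if $w\in A\setminus A_0$, each point of $K$ has an open and closed neighbourhood in $A$ missing both $w$ and $p'$. Finitely many of these cover $K$, and their union is a member of $\mathcal U$ missing $w$. Thus $\mathcal U\ne\emptyset$ and $\bigcap\mathcal U=A_0$. In particular, $A_0$ is compact.

For $U\in\mathcal U$, the decomposition $A=U\sqcup(A\setminus U)$ makes $H_k(U,U\cap\partial C)$ a direct summand of $H_k(A,A\cap\partial C)$. The part of $\xi'$ in this summand is the image of $\xi$, which must therefore be zero. By (F2), $\xi$ vanishes in $H_k(A_0,A_0\cap\partial C)$. By exactness, its image in $H_k(A_0)$ comes from $A_0\cap\partial C\subset M\cap\partial C$. □

**Theorem 3.2** *Let $X$ be a solution set and let $k\ge0$. Every class in $\tilde H_k(X)$ comes from $X\cap\Sigma_\rho$ for all sufficiently large $\rho$. If $X$ is disconnected, then each component $M$ has the following properties.*

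1. *Every class in $H_k(M)$ comes from $M\cap\Sigma_\rho$ for all sufficiently large $\rho$.*
2. *For every $p\in M$ and $\rho>\|p\|$, some compact connected subset of $M$ contains $p$ and meets $\Sigma_\rho$. In particular, $M$ is unbounded.*

*Proof* Every class is represented on a compact set, so the assertions about homology follow from Theorem 3.1 applied to large balls.

For (2), let $C$ be a ball centred at $0$, of radius at least $\rho$, that meets $X\setminus M$. Follow the proof of Theorem 3.1(2) with $K=\{p\}$ and $\xi=[p]$. The resulting set $A_0\subset M$ is compact and connected. It meets $\partial C$, because $[p]\ne0$ in $H_0(A_0)$. Hence it also meets $\Sigma_\rho$. □

The same construction limits the degrees in which homology can occur.

**Theorem 3.3** *Every solution set $X\subset R^n$ satisfies $\tilde H_k(X)=0$ for $k\ge n-1$. If there are $m<\infty$ criteria, then $\tilde H_k(X)=0$ for $k\ge\min\{m,n\}-1$.*

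*Proof* Let $\xi\in\tilde H_k(K)$, with $K\subset X$ nonempty and compact, and choose a convex body $C\supset K$.

If $k\ge n-1$, take $A$ and $\eta$ as in (3.1). By (F3), $H_{k+1}(\partial C,A\cap\partial C)=0$. So $H_k(A\cap\partial C)\to H_k(\partial C)$ is injective, and $\eta=0$. Thus $\xi$ vanishes in $H_k(X)$.

Now let $T=\{1,\dots,m\}$ and $k\ge m-1$. The compact set

$$\Gamma=\{(y,z)\in f(K)\times(D\cap C):f(z)\ge y\}$$

projects onto $f(K)$ with convex fibres, so $\tilde H_k(\Gamma)\cong\tilde H_k(f(K))$ by (F4). No two points of $f(K)$ satisfy $y>y'$. Therefore $y\mapsto(y_i-y_m)_{i<m}$ embeds $f(K)$ in a ball of $R^{m-1}$. By (F3) and exactness, $\tilde H_k(f(K))=0$.

If $x\in X$, $z\in D$ and $f(z)\ge f(x)$, then $z\in X$. So the second projection maps $\Gamma$ into $X$. The inclusion $K\to X$ factors through $\Gamma$ by $x\mapsto(f(x),x)$, and again $\xi$ vanishes. □

The next theorem supplies the examples needed to test these results.

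**Theorem 3.4** *Let $\Delta\subset R^d$ be a $d$-dimensional simplex, $d\ge1$, and let $A,B$ be nonempty closed sets with $A\cup B=\Delta$.*

1. *There is a problem with $d+1$ smooth strictly quasiconcave criteria on a polyhedron in $R^{d+1}$ for which*
$$E(P)=E^w(P)=(A\times\{0\})\cup\{((1+s)u,s):u\in A\cap B,\ s\ge0\}.\tag{3.2}$$
2. *There is a problem with $d+1$ smooth concave criteria on $\Delta\times[0,\infty)$ for which $E(P)=E^w(P)=A\times[0,\infty)$.*

*Proof* Let $v_0,\dots,v_d$ be the vertices of $\Delta$. Every closed subset of $R^d$ is the zero set of a $C^\infty$ function, so choose such functions $a,b$ for $A,B$. On $\Delta\times[0,1]$ put

$$q(u,\tau)=(1-\tau)^2a(u)^2+\tau^2b(u)^2,\qquad \psi_i(u,\tau)=-\|u-v_i\|^2-\varepsilon q(u,\tau).$$

The second derivative of $\tau^2b(u)^2$ in a direction $(h,\sigma)$ is

$$2\big(\sigma b(u)+2\tau b'(u)h\big)^2-6\tau^2\big(b'(u)h\big)^2+2\tau^2b(u)\,b''(u)(h,h).$$

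This is at least $-c\|h\|^2$ for some constant $c$, and the other term of $q$ has a bound of the same form. We can therefore fix $\varepsilon>0$ so small that all $\psi_i$ are concave.

Consider the maximization of $\psi=(\psi_0,\dots,\psi_d)$ over $\Delta\times[0,1)$. Since $ab=0$ on $\Delta$, we have $\inf_{0\le\tau<1}q(u,\tau)=0$ for every $u$. So a point with $q>0$ is not weakly efficient.

Conversely, let $q(u,\tau)=0$ and $\psi(u',\tau')\ge\psi(u,\tau)$. If $\lambda_i$ are the barycentric coordinates of $u$, then

$$0\le\sum_i\lambda_i\big(\psi_i(u',\tau')-\psi_i(u,\tau)\big)=-\|u'-u\|^2-\varepsilon q(u',\tau').$$

Thus $u'=u$, $q(u',\tau')=0$, and the two values of $\psi$ coincide. The efficient and weakly efficient sets are therefore both equal to

$$\{q=0\}=(A\times\{0\})\cup\big((A\cap B)\times[0,1)\big).$$

For (1), let $D=\{(x,s):s\ge0,\ x\in(1+s)\Delta\}$ and $\pi(x,s)=(x,s)/(1+s)$. The projective map $\pi$ is a bijection from $D$ onto $\Delta\times[0,1)$ and takes open segments onto open segments. Hence the functions $f_i=\psi_i\circ\pi$ are strictly quasiconcave, and (3.2) follows.

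For (2), use the construction with $B=\Delta$ and $b=0$. Each $\psi_i$ is then nondecreasing in $\tau$. Since $s/(1+s)$ is concave, the functions $f_i(u,s)=\psi_i(u,s/(1+s))$ are concave, and they have the required solution sets. □

**Example 3.1** Let $d=\min\{m,n\}-1\ge1$ and take $A=\partial\Delta$ in Theorem 3.4(2). The solution set has $\tilde H_{d-1}\ne0$. We may repeat criteria and embed the domain in a larger space, so the range in Theorem 3.3 is sharp for all $m,n\ge2$.

For $d=1$ and $A$ a Cantor set, two smooth concave criteria on a half-strip give uncountably many components. In particular, the weak Pareto set of a general convex problem can be disconnected, which answers a question in Hieu (2026, Sect. 4.3).

For the next two examples, let $X$ be the set (3.2). It deformation retracts onto $A\times\{0\}$, and for large $\rho$ each of its half-lines crosses $\Sigma_\rho$ exactly once. Up to homotopy equivalence, the inclusion $X\cap\Sigma_\rho\to X$ is thus the inclusion $A\cap B\to A$.

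**Example 3.2** *In degrees $0,\dots,d-1$, surjectivity is the only constraint on the maps $\tilde H_k(X\cap\Sigma_\rho)\to\tilde H_k(X)$ between finite-dimensional spaces.* Let $V_*$ and $W_*$ be finite-dimensional graded vector spaces concentrated in these degrees. Cut $\Delta$ by a hyperplane into two $d$-dimensional polytopes $\Delta^\pm$. Choose compact polyhedra $A'\subset\Delta^-$ and $B'\subset\Delta^+$ with reduced homology $W_*$ and $V_*$, each meeting the hyperplane in exactly one point. They can be assembled from spheres, connecting segments and isolated points.

Put $A=\Delta^+\cup A'$ and $B=\Delta^-\cup B'$. Then $A\cap B=(\Delta^+\cap\Delta^-)\cup A'\cup B'$. The map $\tilde H_*(A\cap B)\to\tilde H_*(A)$ is the projection $W_*\oplus V_*\to W_*$.

**Example 3.3** *Homology cannot be replaced by the fundamental group in Theorem 3.2.* Let $d=3$, let $B$ be a closed tubular neighbourhood of a trefoil knot in $\operatorname{int}\Delta$, and let $A$ be the closure of $\Delta\setminus B$. For large $\rho$, the set $X\cap\Sigma_\rho$ is a torus. Its fundamental group is abelian, so it cannot map onto the nonabelian trefoil group $\pi_1(X)$.

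## 4 The linear fractional case

For $(P_1)$, the connected sets leading to infinity can be chosen polygonal. Put

$$\omega_i(x,z)=\alpha_i(z)\beta_i(x)-\alpha_i(x)\beta_i(z),\qquad \omega_\lambda=\sum_{i=1}^m\lambda_i\omega_i,$$

$$S(\lambda)=\{x\in D:\omega_\lambda(x,z)\le0\ \ \forall z\in D\}.$$

The function $\omega_\lambda$ is skew-symmetric and affine in each variable, so $S(\lambda)$ is closed and convex. By the optimality conditions of Malivert (1995), see also Yen and Phuong (2000),

$$E(P_1)=\bigcup_{\lambda>0}S(\lambda),\qquad E^w(P_1)=\bigcup_{\lambda\ge0,\ \lambda\ne0}S(\lambda).\tag{4.1}$$

The relative interiors of the faces of $D$, also called *pseudo-faces*, form a finite partition of $D$. Choo and Atkins (1982) showed that a bicriteria efficient set meets each of them in a convex set. We need a version for any number of criteria when only one weight varies. Let $e_i$ be the $i$th unit vector of $R^m$.

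**Lemma 4.1** *For every $\lambda\in R^m$, index $i$, interval $I\subset R$ and face $G$ of $D$, the set $\operatorname{ri}G\cap\bigcup_{s\in I}S(\lambda+se_i)$ is convex.*

*Proof* Let $x\in S(\lambda+se_i)$ and $x'\in S(\lambda+s'e_i)$ both lie in $\operatorname{ri}G$, with $s,s'\in I$. The case $s=s'$ is clear, so assume $s\ne s'$.

An affine function that is nonpositive on $G$ and zero at a point of $\operatorname{ri}G$ vanishes on $G$. Hence

$$\omega_{\lambda+se_i}(x,x')=0=\omega_{\lambda+s'e_i}(x',x).$$

Adding these equations and using skew-symmetry gives $\omega_i(x,x')=0$. So there is a number $c$ with $\alpha_i=c\beta_i$ on $[x,x']$, and

$$\omega_i(w,z)=\beta_i(w)\big(\alpha_i(z)-c\beta_i(z)\big)\qquad(w\in[x,x']).$$

For $w=(1-\theta)x+\theta x'$ with $\theta\in[0,1]$, the number

$$s''=\frac{(1-\theta)s\beta_i(x)+\theta s'\beta_i(x')}{\beta_i(w)}$$

lies between $s$ and $s'$. For all $z\in D$,

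$$\omega_{\lambda+s''e_i}(w,z)=(1-\theta)\,\omega_{\lambda+se_i}(x,z)+\theta\,\omega_{\lambda+s'e_i}(x',z)\le0.$$

Thus $w\in\operatorname{ri}G\cap S(\lambda+s''e_i)$. □

**Theorem 4.1** *Let $X$ be $E(P_1)$ or $E^w(P_1)$, and suppose that $X$ is disconnected. Then every $p\in X$ is the starting point of a path in $X$ consisting of finitely many segments followed by a half-line. In particular, every component of $X$ contains a half-line.*

*Proof* Take $p'$ in another component. Choose weights $\lambda,\mu$, admissible for $X$ in (4.1), with $p\in S(\lambda)$ and $p'\in S(\mu)$. Join $\lambda$ to $\mu$ by first raising the coordinates, one at a time, to $\max\{\lambda_i,\mu_i\}$, and then lowering them, one at a time, to $\mu_i$. The resulting path $\Lambda$ is compact and consists of admissible weights. Hence $Z=\bigcup_{\nu\in\Lambda}S(\nu)$ is closed in $R^n$ and contained in $X$.

By Lemma 4.1, $Z$ is a finite union of convex sets. Taking closures, we may assume that these pieces are closed. The component $Z_p$ of $p$ in $Z$ is the union of the pieces linked to $p$ by chains of intersecting pieces. It is therefore open and closed in $Z$, and any two of its points are joined in it by finitely many segments. It does not contain $p'$.

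We show that $Z_p$ is unbounded by the truncation argument of Hoa et al. (2007); compare also Yen and Yao (2011). Suppose otherwise, and choose a convex body $C$ with $Z_p\cup\{p'\}\subset\operatorname{int}C$. Define $S_Q(\nu)$ in the same way as $S(\nu)$, with $Q=D\cap C$ in place of $D$. This set is nonempty, because the minimax theorem gives

$$\min_{x\in Q}\max_{z\in Q}\omega_\nu(x,z)=\max_{z\in Q}\min_{x\in Q}\omega_\nu(x,z)\le\max_{z\in Q}\omega_\nu(z,z)=0.$$

Over the connected set $\Lambda$, the mapping $S_Q$ has a compact graph and nonempty convex values. So $Z'=\bigcup_{\nu\in\Lambda}S_Q(\nu)$ is connected.

A local maximum of an affine function on $D$ is global. Hence $Z'\cap\operatorname{int}C=Z\cap\operatorname{int}C$. It follows that $Z_p$ is a nonempty compact open subset of $Z'$ that misses $p'\in Z'$. This is a contradiction.

One of the closed convex pieces of $Z_p$ is therefore unbounded, and so contains a half-line. Joining $p$ to its endpoint within $Z_p$ completes the proof. □

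Hoa et al. (2007, Sect. 4) conjectured that each solution set has at most $\min\{m,n\}$ components. By Theorem 3.3, this number does control the degrees in which homology occurs. The last example shows that it does not bound the number of components, even for $(P_1)$.

**Example 4.1** Let $N\ge1$ and $w_j=(j,-j^2,1)$ for $j=0,\dots,2N$. Put

$$D=\operatorname{conv}\{w_j:j\text{ even}\}+\operatorname{cone}\{w_j:j\text{ odd}\},\qquad f(x)=(x_1/x_3,\ x_2/x_3).$$

Let $\Pi$ be the convex polygon with vertices $p_j=(j,-j^2)$. For $x=\sum c_jw_j\in D$ with $c_j\ge0$, the value $f(x)$ is the convex combination of the $p_j$ with weights proportional to the $c_j$. Hence $\operatorname{int}\Pi\subset f(D)\subset\Pi$.

The points of the broken line $p_0p_1\dots p_{2N}$ are Pareto maximal in $\Pi$. Every other point of $\Pi$ is exceeded in both coordinates by an interior point. So both solution sets equal the preimage of this broken line:

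$$E(P_1)=E^w(P_1)=\bigcup_{j\text{ even}}\ \bigcup_{|l-j|=1}\{w_j+sw_l:s\ge0\}\qquad(0\le j,l\le2N).$$

The inner unions are closed and connected. They are pairwise disjoint, since their images under $f$ are. Thus, with $m=2$ and $n=3$, there are $N+1$ components, each consisting of one or two half-lines.

We do not know whether, under $(H)$ alone, every component of a disconnected $E(P)$ contains an unbounded connected set that is closed in $R^n$. Theorem 4.1 provides such a set for $(P_1)$.
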